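# The price of rejection-free swapping in Generalized Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unweighted Generalized Parallel Tempering algorithm of Latz, Madrigal-Cianci, Nobile and Tempone rearranges $K$ tempered chains by a permutation drawn, without rejection, from a set $S$. We study how small $S$ can be. When the potential has an absolutely continuous law, the swap preserves the target if and only if $S$ is a group. Small groups force bottlenecks. For any posterior whose tempering path has $L$ well-separated steps, an exact swap within a group of order $M$ crosses some cut between the cold and hot chains with probability at most $CK^2\exp(-cL/\sqrt{K\log M})$. For posteriors with $d$ independent, uniformly informative coordinates and $K\le M\le K!$, the exponent improves to order $d\log K/(K\log M)$. Wreath products attain this order in a two-mode product model with good mixing inside the modes. In that model, with polynomially many temperatures, a polynomial relaxation time is achievable exactly when $K\log M=\Omega(d)$.

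## 1 Introduction

Parallel Tempering (PT) explores a multi-modal posterior by running $K$ chains at different temperatures and exchanging their states. Infinite swapping [6] replaces pairwise exchanges by an average over all permutations. Latz, Madrigal-Cianci, Nobile and Tempone [9] developed two discrete-time versions for Bayesian inverse problems, called Unweighted and Weighted Generalized Parallel Tempering (UGPT and WGPT). A main attraction of UGPT is that its swaps are never rejected.

An iteration requires $K$ forward solves and a sum over the set $S$ of allowed permutations. The full choice $|S|=K!$ soon becomes unaffordable. The theory in [9] is therefore stated for every $S$ closed under inversion. Section 5.1 of that work suggests small sets, such as a union of two subgroups, and leaves their study open.

We determine how far this reduction can go. Our contributions are the following.

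1. If the potential has an absolutely continuous law, the rejection-free swap is exact only when $S$ is a group (Theorem 1). This corrects a claim in [9, Section 3.3]. The experiments there use the full group and are unaffected.
2. For any posterior with $L$ well-separated tempering steps, exact swaps within a group of order $M$ have a bottleneck unless $K\log M$ is of order at least $L^2$, up to logarithms (Theorem 2). The theorem also covers unions of groups, and hence partial infinite swapping.
3. For a product posterior with $d$ uniformly informative coordinates and $M\ge K$, the bottleneck is at most $K^2e^{-cX}$, where
$$X=\frac{d\log K}{K\log M}$$
(Theorem 3). In a two-mode product model with good mixing inside the modes, the best spectral gap is $e^{-\Theta(X)}$, up to polynomial factors, throughout $K\le M\le K!$ (Theorem 4 and Corollary 1).

In that model, polynomial relaxation with the full group needs order $\sqrt{d/\log d}$ temperatures. With polynomially many permutations it needs order $d/\log d$, and a cyclic group then suffices.

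The closest earlier results concern the number of temperatures alone. Spacings of order $d^{-1/2}$ are optimal for pairwise swaps [1, 14, 16], and poor overlap causes slow mixing [18]. The effect of dimension on infinite swapping is discussed in [10]. Averaging over groups is studied in [3, 4, 11]. We know of no earlier bound of this exponential form involving the order of the group.

Section 2 fixes the setting, and Section 3 identifies the exact rejection-free swaps. Section 4 proves the lower bounds, Section 5 gives matching examples, and Section 6 concludes.

## 2 Problem setting

### 2.1 Notation

For a vector $x$ with $K\ge2$ entries and a permutation $\sigma$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(K)})$. Then $(x_\sigma)_\tau=x_{\sigma\tau}$. From here on, $c$ and $C$ are positive absolute constants that may change from line to line.

The *affinity* of two probability measures is $\alpha(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$. It is multiplicative over products, and it cannot decrease when the same Markov kernel is applied to both measures. The Hellinger distance $h=\sqrt{1-\alpha}$ is a metric. With $\mathrm{TV}=1-\int\min(d\nu,d\nu')$, one has [17, Section 2.4]
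$$\tfrac12\alpha^2\le1-\mathrm{TV}\le\alpha,\qquad \mathrm{TV}\le\sqrt2\,h. \tag{1}$$

For a Markov operator $T$ with a given invariant law, $\operatorname{gap}(T)$ is one minus its norm on the centred square-integrable functions.

### 2.2 Bayesian inverse problems and tempering

Let $\mu_{\rm pr}$ be a prior on a Polish space $\Theta$. Let the potential (negative log-likelihood) $\Phi:\Theta\to\mathbb R$ be bounded below. For $\beta\in[0,1]$, put
$$\mu_\beta(d\theta)\propto e^{-\beta\Phi(\theta)}\mu_{\rm pr}(d\theta).$$

A *ladder* is a sequence $1=\beta_1>\dots>\beta_K\ge0$. The joint target is $\boldsymbol\mu=\bigotimes_k\mu_{\beta_k}$. It has a positive density $\boldsymbol\pi$ with respect to $\boldsymbol\mu_{\rm pr}=\mu_{\rm pr}^{\otimes K}$. The local update is $\mathbf P=\bigotimes_kP_{\beta_k}$, where $P_\beta$ is $\mu_\beta$-reversible.

Tempering is needed when the local kernels change mode only at high temperatures. We fix a threshold $\beta_*\in[0,1)$, put $\Delta=1-\beta_*$, and call an index $k$ *hot* if $\beta_k\le\beta_*$.

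## 3 Exact swaps

### 3.1 General swaps

**Definition 1.** An *exact swap* is a random permutation $\sigma$, defined jointly with $\boldsymbol\theta\sim\boldsymbol\mu$, such that $\boldsymbol\theta_\sigma\sim\boldsymbol\mu$.

The Metropolis–Hastings swapping kernels of [9, Section 3.1] produce exact swaps, with a rejection counted as the identity. So do the non-reversible even–odd steps of [16].

### 3.2 The rejection-free case

Let $S$ be a nonempty set of permutations closed under inversion. The rejection-free kernel $\mathbf Q_S$ moves $\boldsymbol\theta$ to $\boldsymbol\theta_\sigma$, choosing $\sigma\in S$ with probability
$$\frac{\boldsymbol\pi(\boldsymbol\theta_\sigma)}{Z(\boldsymbol\theta)},\qquad Z(\boldsymbol\theta)=\sum_{\tau\in S}\boldsymbol\pi(\boldsymbol\theta_\tau).$$
The UGPT operator is $\mathbf Q_S\mathbf P\mathbf Q_S$. The Metropolis–Hastings ratio for this move is $Z(\boldsymbol\theta)/Z(\boldsymbol\theta_\sigma)$, which is taken to equal one in [9].

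**Theorem 1 (Exactness).** *If $S$ is a group, then $\mathbf Q_S$ is the orthogonal projection of $L^2(\boldsymbol\mu)$ onto the $S$-invariant functions, and it preserves $\boldsymbol\mu$. Conversely, suppose that $\Phi$ has an absolutely continuous law under the prior. If $\mathbf Q_S$ preserves $\boldsymbol\mu$, then $S$ is a group.*

*Proof.* For a group, $\mathbf Q_S$ samples from $\boldsymbol\mu$ conditioned on the orbit of $\boldsymbol\theta$, as in [11]. This gives the first statement.

In general, permutation invariance of $\boldsymbol\mu_{\rm pr}$ and $S=S^{-1}$ show that $\boldsymbol\mu\mathbf Q_S$ has density
$$\boldsymbol\pi(\boldsymbol\theta)\sum_{\sigma\in S}\frac{\boldsymbol\pi(\boldsymbol\theta_\sigma)}{Z(\boldsymbol\theta_\sigma)}.$$
Invariance therefore means that $\mathbf Q_S(1/Z)=1/Z$ almost everywhere. For almost every $\boldsymbol\theta$, this identity holds at all its rearrangements. The maximum principle on the finite orbit generated by $S$ then gives $Z(\boldsymbol\theta_\sigma)=Z(\boldsymbol\theta)$ for every $\sigma\in S$. With $z_k=\Phi(\theta_k)$, this reads
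$$\sum_{\tau\in\sigma S}e^{-\sum_k\beta_kz_{\tau(k)}}=\sum_{\tau\in S}e^{-\sum_k\beta_kz_{\tau(k)}}.$$
Both sides are real analytic in $z$ and agree on a set of positive Lebesgue measure, so they agree everywhere. The exponentials are linearly independent because the $\beta_k$ are distinct. Hence $\sigma S=S$ for all $\sigma\in S$, and $S$ is a group. ∎

**Example 1.** The bias can reach the cold chain. Take a uniform prior on $\{0,1\}$, with $\Phi(0)=0$, $\Phi(1)=\log4$ and the ladder $(1,\frac12,0)$. Let $S=\{\mathrm{id},(1\,2),(2\,3)\}$, a union of two subgroups. With exact local sampling, UGPT has stationary law $\boldsymbol\mu\mathbf Q_S$. Summing over the initial states $100,010,110,101,011,111$ gives
$$\Pr(\theta_1=1)=\tfrac4{15}\left(\tfrac18+\tfrac1{14}+\tfrac18+\tfrac3{28}+\tfrac1{10}+\tfrac18\right)=\tfrac{61}{350}.$$
The posterior probability is $70/350$.

## 4 Lower bounds for small groups

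### 4.1 Preliminaries

**Definition 2.** A *cut* is a set $I$ of indices that contains $1$ and no hot index. Its *leak* under an exact swap $\sigma$ is $\Pr(\sigma(I)\ne I)$.

A small leak makes both the chain and its estimator slow.

**Proposition 1.** *Let the kernel $\mathbf Q$ perform an exact swap for which some cut $I$ has leak at most $\varepsilon$. Let $A\subset\Theta$ satisfy $v=\mu_1(A)(1-\mu_1(A))>0$. Suppose that each non-hot local kernel, at stationarity, changes the value of $1_A$ with probability at most $\delta$. Put $T=\mathbf Q\mathbf P\mathbf Q$ and $\eta=2\varepsilon+K\delta$. Then*
$$\operatorname{gap}(T)\le\frac{K^2\eta}{2v}.$$
*If $T$ is reversible, the ergodic average of $1_A(\theta_1)$ has asymptotic variance at least $4v^2/(K^2\eta)-v$.*

*Proof.* Let $f$ and $F$ be the centred versions of $\sum_{k\in I}1_A(\theta_k)$ and $1_A(\theta_1)$. In a stationary step, $f$ changes with probability at most $\eta$, and by at most $K$. Thus $\langle f,f-Tf\rangle\le K^2\eta/2$. Independence gives $\|f\|^2\ge v$ and $\langle F,f\rangle=v$. The gap bound follows.

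For reversible $T$, the asymptotic variance is $2\langle F,(\mathrm{Id}-T)^{-1}F\rangle-v$, interpreted spectrally. By Cauchy–Schwarz, it is at least $2\langle F,f\rangle^2/\langle f,f-Tf\rangle-v$. ∎

In the rest of this section, $G_1,\dots,G_R$ are nontrivial groups of permutations, and
$$H=\sum_{a=1}^R\log|G_a|.$$
Exact rejection-free UGPT is the case $R=1$.

### 4.2 General posteriors

We say that the tempering path has *$L$ separated steps* if there are $1\ge b_0>\dots>b_L\ge\beta_*$ with $\mathrm{TV}(\mu_{b_{i-1}},\mu_{b_i})\ge3/4$ for every $i$. The $b_i$ need not belong to the ladder. One sample then locates its own temperature to within a few steps.

**Proposition 2.** *Suppose the path has $L$ separated steps. There are a bounded function $g$ on $\Theta$ and an absolute constant $C_0$ such that $t(\beta)=\int g\,d\mu_\beta$ satisfies*
$$\int e^{|g-t(\beta)|}d\mu_\beta\le C_0\ \ (0\le\beta\le1),\qquad t(1)\le C_0,\qquad t(\beta)\ge L-C_0\ \ (\beta\le\beta_*).$$

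The proof is in the Appendix.

**Theorem 2 (Bottleneck for any posterior).** *Suppose the path has $L$ separated steps. For every ladder there is a cut whose leak, under every exact swap with values in $G_1\cup\dots\cup G_R$, is at most*
$$CRK^2\exp\left(-\frac{cL}{\sqrt{KH}}\right).$$

The idea is that a small group lets us estimate the temperature of each state even after adding heavy noise. A swap within the group cannot change the estimate attached to a state.

*Proof.* Put $s=c_1L/\sqrt{KH}$, where $c_1$ is a small absolute constant. We may assume $L\ge4C_0$ and $s\ge\log K$, since otherwise the bound exceeds one for suitable $c$ and $C$.

*Step 1: concentration.* Let $t_k=t(\beta_k)$ and $x_k=g(\theta_k)+\zeta_k$. The $\zeta_k$ have the Laplace density $\frac12e^{-|z|}$ and are independent of each other and of $(\boldsymbol\theta,\sigma)$. Then $x_\sigma$ has the same law as $x$.

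The coordinates of $\xi=x-t$ are independent and centred. By Proposition 2 and Jensen's inequality, their densities lie within a factor $C_0$ of the Laplace density. The Laplace law has Poincaré constant $4$, so each $\xi_k$, and hence the vector $\xi$, has Poincaré constant at most $4C_0^2$. A Poincaré inequality implies exponential concentration with constants depending only on the Poincaré constant [2]. Thus every $1$-Lipschitz function $F$ on Euclidean $\mathbb R^K$ satisfies
$$\Pr\big(F(x)\ge\mathbb EF(x)+u\big)\le Ce^{-cu}\qquad(u\ge0). \tag{2}$$

*Step 2: estimation.* Fix $G=G_a$. Let $W$ be an independent standard Gaussian vector and put $y=x+sW$. Let $\hat t(y)$ be the point of $\{t_\tau:\tau\in G\}$ nearest to $y$. It is unique for almost every $y$. Because $G$ is a group,
$$\hat t(y_\tau)=\hat t(y)_\tau\qquad(\tau\in G). \tag{3}$$

Expanding $|y-\hat t|^2\le|y-t|^2$ gives $|\hat t-t|\le2\max_u|\langle\xi+sW,u\rangle|$. The maximum is over the at most $|G|$ unit vectors in the directions $t_\tau-t$. The sub-Gaussian maximal inequality gives $\mathbb E\max_u\langle W,u\rangle^2\le C\log|G|$.

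For $\xi$, take an independent copy $\xi'$. Given the numbers $|\xi_k-\xi_k'|$, the signs of $\xi_k-\xi'_k$ are independent and uniform. Jensen's and Hoeffding's inequalities yield
$$\mathbb E\max_u\langle\xi,u\rangle^2\le\mathbb E\max_u\langle\xi-\xi',u\rangle^2\le C\log|G|\;\mathbb E\|\xi-\xi'\|_\infty^2\le C\log|G|\log^2K.$$
Since $s\ge\log K$, the errors $e_j^a=\mathbb E(\hat t_j(y)-t_j)^2$ satisfy
$$\sum_je_j^a\le Cs^2\log|G_a|. \tag{4}$$

*Step 3: removing the noise.* Define
$$\varphi_j(x)=\Pr\nolimits_W\left(|\hat t_j(x+sW)-t_j|>2\sqrt{e_j^a}\right).$$
Its mean is at most $1/4$. It is $(1/s)$-Lipschitz, because the laws of $x+sW$ and $x'+sW$ are at total variation distance at most $|x-x'|/s$. By (2), $\Pr(\varphi_j(x)\ge1/2)\le Ce^{-cs}$.

Call $j$ and $k$ *$a$-linked* if $|t_j-t_k|\le2\sqrt{e_j^a}+2\sqrt{e_k^a}$. Suppose they are not $a$-linked, and that $\sigma\in G_a$ and $\sigma(k)=j$. By (3), $\hat t_k(x_\sigma+sW_\sigma)=\hat t_j(x+sW)$. This number cannot be within the stated distances of both $t_j$ and $t_k$. Hence $\varphi_j(x)+\varphi_k(x_\sigma)\ge1$. Since $x$ and $x_\sigma$ have the same law,
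$$\Pr(\sigma\in G_a,\ \sigma(k)=j)\le Ce^{-cs}. \tag{5}$$

*Step 4: the cut.* Let $I$ be the component of $1$ in the graph of all links. Suppose a simple path joins $1$ to a hot index. It has fewer than $K$ edges and uses each $e_j^a$ at most twice. Proposition 2, Cauchy–Schwarz and (4) give
$$(L/2)^2\le16K\sum_{a,j}e_j^a\le CKs^2H=Cc_1^2L^2.$$
This is false for small $c_1$, so $I$ is a cut. Summing (5) over $a$, $k\in I$ and $j\notin I$ bounds its leak. ∎

### 4.3 Product posteriors

Independent coordinates allow a sharper argument.

**Assumption A.**

- **A1.** $\Theta=\Theta^0\times\dots\times\Theta^d$, the prior is a product, and $\Phi(\theta)=\sum_{i=0}^d\Phi^i(\theta^i)$. Thus $\mu_\beta=\bigotimes_i\mu^i_\beta$.
- **A2.** For some $\kappa\in(0,1]$, all $1\le i\le d$ and all $\beta,\beta'\in[0,1]$, we have $-\log\alpha(\mu^i_\beta,\mu^i_{\beta'})\ge\kappa(\beta-\beta')^2$.

The factor $\Theta^0$ is unrestricted, and the other factors need not be identical.

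Fix a group $G$ and choose a base point in each of its orbits on $\{1,\dots,K\}$. For an index $j$ with base point $o$, take $\tau$ uniform on $\{\tau\in G:\tau(o)=j\}$ and independent of $\boldsymbol\theta\sim\boldsymbol\mu$. Let $\nu_j$ be the law of $\boldsymbol\theta_\tau$. It describes the ensemble as seen from the state at temperature $j$.

For $J\subset\{0,\dots,d\}$, let $\nu_j^J$ be the marginal that keeps the coordinates in $J$ of all $K$ states. Put $\alpha_G(j,k)=\alpha(\nu_j,\nu_k)$ when $j$ and $k$ share an orbit, and $\alpha_G(j,k)=0$ otherwise.

**Proposition 3.**

1. *Every exact swap satisfies $\Pr(\sigma\in G,\ \sigma(k)=j)\le\alpha_G(j,k)$.*
2. *Under A1, if $j,k$ share an orbit and $J_1,\dots,J_p$ are disjoint, then $\alpha_G(j,k)\le\prod_{l=1}^p\alpha(\nu_j^{J_l},\nu_k^{J_l})$.*

*Proof.* (1) Call the event $B$. It is empty unless $j$ and $k$ share a base point $o$. Take an independent $\tau$, uniform on $\{\tau\in G:\tau(o)=k\}$. By exactness, $\boldsymbol\theta_{\sigma\tau}$ has law $\nu_k$. On $B$, given $(\boldsymbol\theta,\sigma)$, the product $\sigma\tau$ is uniform among the elements of $G$ sending $o$ to $j$. The measure $\Pr(B,\ \boldsymbol\theta_{\sigma\tau}\in\cdot)$ is therefore dominated by both $\nu_k$ and $\nu_j$. Apply (1).

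(2) For each $l$, rearrange the $J_l$-coordinates of the $K$ states by an independent uniform element of the stabilizer of $o$. Discard all other coordinates. This Markov kernel sends $\nu_j$ to $\bigotimes_l\nu_j^{J_l}$, and likewise for $k$. It cannot decrease the affinity. ∎

Next we reveal the coordinates one at a time. The total information gained about an unknown element of $G$ is at most $\log|G|$, and this bounds the sum of all estimation errors.

**Proposition 4.** *Under Assumption A, there are numbers $e_{n,j}\ge0$, for $1\le n\le d$ and $1\le j\le K$, such that*
$$\sum_{n,j}e_{n,j}\le\frac{\log|G|}{2\kappa}. \tag{6}$$
*Moreover, let $m>0$, and let $j$ and $k$ be joined by a path of at most $s$ edges, each with $\alpha_G\ge e^{-m}$. Then*
$$(\beta_j-\beta_k)^2\le4(e_{n,j}+e_{n,k})\qquad\text{whenever } ns^2\le\frac d{16m}. \tag{7}$$

*Proof.* Take $\boldsymbol\theta\sim\boldsymbol\mu$, a uniform $\tau\in G$ and a uniform ordering of $\{1,\dots,d\}$, all independent. Let $J(n)$ be the first $n$ elements of the ordering. Let $Y_n$ consist of the ordering and the $J(n)$-coordinates of $\boldsymbol\theta_\tau$. For $j$ with base point $o$, put
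$$\hat\beta_n^o=\mathbb E[\beta_{\tau(o)}\mid Y_n],\qquad e_{n,j}=\mathbb E\big[(\hat\beta_n^o-\beta_j)^2\mid\tau(o)=j\big].$$

Multiplying $\tau$ on the right by a fixed element of $G$ preserves its law and only rearranges the observation. Hence $\mathbb E\operatorname{Var}(\beta_{\tau(k)}\mid Y_n)$ is constant as $k$ runs through an orbit. Since $\tau(o)$ is uniform on that orbit,
$$\sum_je_{n,j}=\sum_k\mathbb E\operatorname{Var}(\beta_{\tau(k)}\mid Y_n). \tag{8}$$

Condition on $Y_{n-1}$. Let $w$ be the conditional law of $\tau$, and let $i$ be the next coordinate. Given $\tau$, the new observation has law $\bigotimes_k\mu^i_{\beta_{\tau(k)}}$. Write $p_\tau$ for its density and $\bar p=\sum_\tau w_\tau p_\tau$.

Let $\tau'$ be a conditionally independent copy of $\tau$ given $Y_n$. The joint density of $\tau$, $\tau'$ and the new observation is $w_\tau w_{\tau'}p_\tau p_{\tau'}/\bar p$. Therefore
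$$\mathbb E\,\frac{\bar p}{\sqrt{p_\tau p_{\tau'}}\;\alpha(p_\tau,p_{\tau'})}=1.$$
Apply Jensen's inequality to the logarithm, use the symmetry of $\tau$ and $\tau'$, and average over $Y_{n-1}$. This gives
$$\mathbb E[-\log\alpha(p_\tau,p_{\tau'})]\le\mathbb E\log\frac{p_\tau}{\bar p}=\mathcal I(\tau;Y_n\mid Y_{n-1}),$$
where $\mathcal I$ denotes mutual information. By A2 and (8), the left side is at least
$$\kappa\sum_k\mathbb E(\beta_{\tau(k)}-\beta_{\tau'(k)})^2=2\kappa\sum_je_{n,j}.$$
The mutual informations sum to at most $\log|G|$. This proves (6).

Let $h_n(j,k)$ be the Hellinger distance between the laws of $Y_n$ given $\tau(o)=j$ and given $\tau(o)=k$. Suppose $\alpha_G(j,k)\ge e^{-m}$. The ordering contains $\lfloor d/n\rfloor$ disjoint blocks, each distributed as $J(n)$. By Proposition 3(2),
$$h_n(j,k)^2=\mathbb E\big[1-\alpha(\nu_j^{J(n)},\nu_k^{J(n)})\big]\le\mathbb E\big[-\log\alpha(\nu_j^{J(n)},\nu_k^{J(n)})\big]\le\frac m{\lfloor d/n\rfloor}\le\frac{2mn}d.$$

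For $j,k,n$ as in (7), the triangle inequality now gives $h_n(j,k)^2\le1/8$. By (1), the two laws of $Y_n$ have a common part of mass at least $1/2$. Integrating
$$(\hat\beta_n^o-\beta_j)^2+(\hat\beta_n^o-\beta_k)^2\ge\tfrac12(\beta_j-\beta_k)^2$$
over this common part proves (7). ∎

**Theorem 3 (Bottleneck for product posteriors).** *Let Assumption A hold, and take any ladder with at most $K$ temperatures. There is a cut whose leak, under every exact swap with values in $G_1\cup\dots\cup G_R$, is at most $RK^2e^{-m}$. Here one may take*

*(a) $\displaystyle m=\frac{\kappa\Delta^2}{100}\cdot\frac d{KH}$ in general;*

*(b) $\displaystyle m=\frac{\kappa\Delta^2}{5000}\cdot\frac{d\log K}{K\log M}$ if $R=1$ and $M\ge\max(|G_1|,K)$.*

*Proof.* The bound is trivial if $m<1$. Otherwise put $N=d/(16m)\le d$. Join $j$ and $k$ when $\alpha_{G_a}(j,k)\ge e^{-m}$ for some $a$, and let $I$ be the component of $1$. By Proposition 3(1), it suffices to show that $I$ contains no hot index.

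Suppose instead that $1=j_0,j_1,\dots,j_\ell$ is a simple path ending at a hot index. Let $V_n$ be the sum of the numbers $e_{n,j}$ over all $j$ and all $R$ groups. By (6), $\sum_nV_n\le H/(2\kappa)$.

(a) For $n\le N$, apply (7) to each edge with $s=1$:
$$\Delta^2\le K\sum_i(\beta_{j_i}-\beta_{j_{i+1}})^2\le8KV_n.$$
Summing over $n$ gives $\lfloor N\rfloor\le4KH/(\kappa\Delta^2)=0.64N$. This is impossible, since $N\ge6.25KH>8$.

(b) We use longer strides along the path when fewer coordinates have been revealed. Take an integer $n\in[N/K,N]$ and put $s=\lfloor\sqrt{N/n}\rfloor$, so that $N/(4n)\le s^2\le K$. We claim that
$$V_n\ge\frac{s^2\Delta^2}{64K}. \tag{9}$$

This is clear if $V_n\ge\Delta^2/64$. Otherwise, (7) shows that inverse temperatures at most $s$ steps apart on the path differ by less than $\Delta/4$. In particular $\ell>s$. The first $s$ inverse temperatures exceed $1-\Delta/4$, and the last $s$ are below $\beta_*+\Delta/4$. Telescoping gives
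$$\sum_{i=0}^{\ell-s}(\beta_{j_i}-\beta_{j_{i+s}})\ge\frac{s\Delta}2.$$
Cauchy–Schwarz and (7) then give $s^2\Delta^2/4\le8KV_n$, which proves (9).

Here $N=312.5\,K\log M/(\kappa\Delta^2\log K)\ge4K$. The sum of $1/n$ over our range is therefore at least $\log(4K/5)\ge\frac12\log K$. Summing (9),
$$\sum_nV_n\ge\frac{N\Delta^2\log K}{512K}>\frac{\log M}{2\kappa}.$$
This contradicts (6). ∎

**Remark 1.** When $S$ is a group, the resulting upper bounds on the gap also hold for WGPT. On $S$-invariant functions, the WGPT operator of [9] acts as $\mathbf Q_S\mathbf P$, and its invariant measure agrees with $\boldsymbol\mu$. Its gap is therefore at most that of UGPT.

### 4.4 Discussion and comparison with earlier results

For $M=K!$, Theorem 3(b) has an exponent of order $d/K^2$. This is the familiar loss from poor overlap between neighbouring temperatures. When $M$ is polynomial in $K$, the exponent has order $d/K$. Thus a ladder on which pairwise swaps work well can have a severe bottleneck for every small group.

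The proofs treat the allowed arrangements of temperatures as a group code, in the sense of Slepian [15]. The Lipschitz bound in Theorem 2 is the device behind randomized smoothing [5]. Inequality (6) is modelled on area theorems in coding [7, 12], and its Jensen step follows Bayesian information bounds such as [19]. Inequality (7) uses Le Cam's two-point method [17].

## 5 Matching examples

### 5.1 The model

We now let $\theta^0$ be a mode label that the data cannot see, as in a problem with a sign ambiguity.

**Assumption B.**

- **B1.** A1 holds with $\Phi^0=0$. For all $1\le i\le d$ and $\beta,\beta'\in[0,1]$, we have $-\log\alpha(\mu^i_\beta,\mu^i_{\beta'})\le\kappa'(\beta-\beta')^2$.
- **B2.** For some $\gamma\in(0,1]$, the operators on $L^2(\mu_\beta)$ satisfy $0\le P_\beta\le(1-\gamma)\mathrm{Id}+\gamma\Pi_\beta$. Here $\Pi_\beta$ is conditional expectation given $\theta^0$ if $\beta>\beta_*$, and the full expectation otherwise.

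Condition B2 asks for positive kernels with gap $\gamma$ inside the modes, and a global gap $\gamma$ at hot temperatures.

### 5.2 Wreath products on a folded ladder

Let $K=rq\ge2$, and space the $\beta_k$ equally from $1$ to $\beta_*$. Arrange the indices on a circle in the order $1,3,5,\dots,6,4,2$, and identify this circle with $\mathbb Z_K$. Neighbours on the circle differ in inverse temperature by at most $2\Delta/(K-1)\le4\Delta/K$.

Let $G_{r,q}$ be the group of permutations of $\mathbb Z_K$ that commute with $x\mapsto x+r$. An element permutes the $r$ residue classes and rotates each of them. Hence
$$|G_{r,q}|=r!\,q^r\le K^r.$$
This group is cyclic for $r=1$ and is the full symmetric group for $q=1$. The cyclic case is related to tempered transitions [13] and to the conveyor belt scheme of [8].

We single out some *basic moves*. For $r=1$, the basic move is $x\mapsto x+1$. For $r\ge2$ there are $r$ basic moves, the $i$th exchanging $x$ and $x+1$ for every $x\equiv i\pmod r$. All belong to $G_{r,q}$. Any index can be sent to any other by at most $K$ basic moves. A basic move $\rho$ displaces at most $2q$ indices, each by one place on the circle, so
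$$\sum_k(\beta_k-\beta_{\rho(k)})^2\le\frac{32\Delta^2}{rK}. \tag{10}$$

**Theorem 4 (Matching gap).** *Let Assumption B hold, with the ladder above. Let $\mathbf Q$ be either*

1. *the rejection-free kernel $\mathbf Q_{G_{r,q}}$; or*
2. *for $r\ge2$, the kernel that does nothing with probability $1/2$ and otherwise makes a Metropolis step with a uniformly chosen basic move.*

*Then*
$$\operatorname{gap}(\mathbf Q\mathbf P\mathbf Q)\ge\frac\gamma{40K^4}\exp\left(-\frac{64\kappa'\Delta^2d}{rK}\right).$$

*Proof.* In both cases $0\le\mathbf Q\le\mathrm{Id}$, and $\mathbf Q\mathbf P\mathbf Q$ is positive. It suffices to bound $\operatorname{Var}f$ in terms of $D=\langle f,f-\mathbf Q\mathbf P\mathbf Qf\rangle$.

Put $\boldsymbol\Pi=\bigotimes_k\Pi_{\beta_k}$, $\bar f=\boldsymbol\Pi f$ and $\mathcal E=\langle f,f-\mathbf Qf\rangle$. Tensorizing B2 gives $\mathrm{Id}-\mathbf P\ge\gamma(\mathrm{Id}-\boldsymbol\Pi)$. Hence
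$$D=\|f\|^2-\|\mathbf Qf\|^2+\langle\mathbf Qf,(\mathrm{Id}-\mathbf P)\mathbf Qf\rangle\ge\mathcal E+\gamma\|(\mathrm{Id}-\boldsymbol\Pi)\mathbf Qf\|^2.$$
Since $\|f-\mathbf Qf\|^2\le\mathcal E$, we obtain
$$\mathcal E\le D,\qquad\|f-\bar f\|^2\le2D/\gamma. \tag{11}$$

Write $U_\rho f(\boldsymbol\theta)=f(\boldsymbol\theta_\rho)$. For a basic move $\rho$, let $\lambda_\rho$ have density $\min\{\boldsymbol\pi(\boldsymbol\theta),\boldsymbol\pi(\boldsymbol\theta_\rho)\}$ with respect to $\boldsymbol\mu_{\rm pr}$. Both $\lambda_\rho$ and its image under $\boldsymbol\theta\mapsto\boldsymbol\theta_\rho$ are dominated by $\boldsymbol\mu$. By (1), B1 and (10), its mass is at least
$$\omega=\tfrac12\exp\left(-\frac{64\kappa'\Delta^2d}{rK}\right).$$
We also have
$$\int(f-U_\rho f)^2\,d\lambda_\rho\le4K\mathcal E. \tag{12}$$
In case 1, the identity $U_\rho\mathbf Qf=\mathbf Qf$ bounds this integral by $4\|f-\mathbf Qf\|^2=4\mathcal E$. In case 2, the sum of these integrals over the basic moves equals $4r\mathcal E$.

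The function $\bar f$ depends only on the labels $\theta_1^0,\dots,\theta_{K-1}^0$. Under both $\boldsymbol\mu$ and the normalized $\lambda_\rho$, the labels are independent draws from their prior. Thus (11) and (12) give
$$\omega\|\bar f-U_\rho\bar f\|^2\le\int(\bar f-U_\rho\bar f)^2d\lambda_\rho\le3\left(2\|f-\bar f\|^2+4K\mathcal E\right)\le\frac{18KD}\gamma.$$

For each $k$, choose a product $\tau_k$ of at most $K$ basic moves with $\tau_k(K)=k$. Then $U_{\tau_k}\bar f$ does not depend on the $k$th label. The operators $U_\rho$ are isometries on functions of the labels. The Efron–Stein and triangle inequalities therefore give
$$\operatorname{Var}\bar f\le\sum_k\|\bar f-U_{\tau_k}\bar f\|^2\le\frac{18K^4D}{\omega\gamma}.$$
Finally, $\operatorname{Var}f=\operatorname{Var}\bar f+\|f-\bar f\|^2\le20K^4D/(\omega\gamma)$. ∎

Case 2 uses $r$ groups of order two, so its exponent has the same order as that in Theorem 3(a). Case 1 matches Theorem 3(b), as we now show.

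### 5.3 The optimal trade-off

**Corollary 1.** *Let Assumptions A and B hold, and let $\Phi$ have an absolutely continuous law. Suppose that $\theta^0$ is a uniform sign which $P_\beta$ never changes when $\beta>\beta_*$. For $2\le K\le M\le K!$, let $\Gamma(K,M)$ be the supremum of the UGPT gap over ladders with at most $K$ temperatures and sets $|S|\le M$ for which $\mathbf Q_S$ preserves $\boldsymbol\mu$. With $X=d\log K/(K\log M)$,*
$$\frac\gamma{40K^4}\,e^{-256\kappa'\Delta^2X}\le\Gamma(K,M)\le4K^4e^{-\kappa\Delta^2X/5000}.$$
*Now let $d\to\infty$ with $\kappa,\kappa',\Delta$ fixed, and with $K$ and $1/\gamma$ polynomially bounded. Then $1/\Gamma(K,M)$ is polynomially bounded if and only if $K\log M=\Omega(d)$.*

*Proof.* The upper bound follows from Theorem 1, Theorem 3(b) and Proposition 1, with $A=\{\theta^0=1\}$, $v=1/4$ and $\delta=0$. The trivial group gives gap zero.

For the lower bound, take $r=\lfloor\log M/\log K\rfloor$ and $q=\lfloor K/r\rfloor$. Then $|G_{r,q}|\le M$, $\max(2,K/2)\le rq\le K$, and $r\ge\log M/(2\log K)$. Apply Theorem 4 with $rq$ temperatures.

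If $K\log M=\Omega(d)$, then $X=O(\log d)$, so $1/\Gamma$ is polynomially bounded. Conversely, a polynomial bound on $1/\Gamma$ forces $X=O(\log d)$. Since $M\le K^K$, we have $X\ge d/K^2$, so $\log K\ge\frac13\log d$ for large $d$. Thus $d/(K\log M)=X/\log K=O(1)$. ∎

For instance, take $K\asymp\sqrt d$. Exact rejection-free UGPT then needs $e^{\Omega(\sqrt d)}$ permutations to relax in polynomial time. If rejections are allowed, Theorem 4 shows that $O(\sqrt d/\log d)$ permutations suffice.

### 5.4 Linear Gaussian inverse problems

Take a Gaussian prior, a linear forward map and finite-dimensional Gaussian noise. Diagonalizing the prior-preconditioned Hessian of $\Phi$ gives A1. A coordinate with eigenvalue $\lambda$ has precision $1+\beta\lambda$, and
$$-\log\alpha(\mu^i_\beta,\mu^i_{\beta'})\ge\tfrac12\log\cosh\left(\tfrac12\log\frac{1+\beta\lambda}{1+\beta'\lambda}\right),$$
with equality when the two means agree.

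If $\lambda\ge1$, the argument of $\cosh$ has modulus at least $|\beta-\beta'|/4$. Since $\log\cosh z\ge z^2/3$ for $|z|\le1$, A2 holds with $\kappa=1/96$. Thus $d$ can be taken to be the number of directions in which the data are at least as informative as the prior.

For an instance of Corollary 1, take a standard Gaussian prior on $u\in\mathbb R^d$, the potential $|u|^2/2$, and an independent uniform sign $\theta^0$. Then B1 holds with $\kappa'=1/16$. The kernels $P_\beta=\Pi_\beta$ satisfy B2 with $\gamma=1$.

## 6 Conclusions and future work

For potentials with an absolutely continuous law, exactness forces rejection-free UGPT to use a group. A smaller group must then be paid for with more temperatures. In the product model of Section 5, the threshold for polynomial relaxation is $K\log|S|\asymp d$.

The bounds count permutations, which measures the cost of the enumeration used in [9]. They do not exclude sampling from a large group without listing it, and they do not cover WGPT on sets that are not groups. The best constant in the exponent remains open. It would also be interesting to know whether, for $K\ge L$, the exponent $L^2\log K/(K\log M)$ holds for every posterior.

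## Appendix: Proof of Proposition 2

For $\beta>\beta'$, the ratio $d\mu_\beta/d\mu_{\beta'}$ is a decreasing function of $\Phi$. The total variation distance is therefore attained on an event $\{\Phi>z\}$. So there are thresholds $z_i$ with
$$\mu_{b_{i-1}}(\Phi>z_i)\le\tfrac14,\qquad\mu_{b_i}(\Phi>z_i)\ge\tfrac34.$$
These inequalities force $z_1<\dots<z_L$.

The average of $d\mu_{b_{i-1}}/d\mu_{b_i}$ under $\mu_{b_i}(\,\cdot\mid\Phi>z)$ is nonincreasing in $z$, and it is at most $1/3$ at $z=z_i$. Together with the corresponding statement for lower tails, this gives
$$\mu_{b_{i-1}}(\Phi>z)\le\tfrac13\mu_{b_i}(\Phi>z)\quad(z\ge z_i),$$
$$\mu_{b_i}(\Phi\le z)\le\tfrac13\mu_{b_{i-1}}(\Phi\le z)\quad(z\le z_i).$$

Let $g=\#\{i:\Phi>z_i\}$. Iterating these inequalities, for integers $u\ge0$,
$$\mu_{b_i}(g\ge i+u)\le3^{-u},\qquad\mu_{b_i}(g\le i-u)\le3^{-u}.$$

For general $\beta$, put $i(\beta)=\#\{i\ge1:b_i\ge\beta\}$. Then $i(1)=0$, and $i(\beta)=L$ for $\beta\le\beta_*$. The law of $g$ is stochastically decreasing in $\beta$, and $0\le g\le L$. Comparison with the neighbouring $b_i$ gives
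$$\mu_\beta\big(|g-i(\beta)|\ge u+1\big)\le2\cdot3^{-u}.$$
Since $e<3$, the integral $\int e^{|g-i(\beta)|}d\mu_\beta$ is bounded by an absolute constant. Hence so is $|t(\beta)-i(\beta)|$, and all three claims follow. ∎
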